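# On the Cost of Ideal Velocity Supervision in One-step Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step diffusion models trained from scratch are supervised by a noisy substitute for the marginal velocity. The exact marginal velocity of the training set, called the ideal velocity, has no such noise, but each evaluation passes over all $N$ training points. We prove that almost all of the noise can be removed in almost-linear time per epoch. For every data set of polynomial spread, in any dimension $d$, preprocessing in time $dN^{1+o(1)}$ gives velocity targets that cost $dN^{o(1)}$ each, have vanishing bias, and retain a vanishing fraction of the usual variance. If only the mean squared error matters, polylogarithmically many stored points per target reduce it by any fixed factor. We also determine the trade-off: with $B$ points per target, the best worst-case integrated error is $\log N/\log B$, up to a factor $O(\log\log N)$. The mini-batch plug-in velocity has error exactly $\log N-\log B$.

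## 1 Introduction

Consistency training (Song et al., 2023), its continuous-time form (Lu & Song, 2025) and MeanFlow (Geng et al., 2025) learn one-step generators without a teacher. Their targets should follow the marginal velocity of a flow path. In practice they follow the conditional velocity of a single training point. Lin et al. (2025) place these *shortcut models* in a common framework and identify the variance of this substitute as a main source of error. They regard the ideal velocity as too expensive at scale and replace it with a *plug-in velocity*, a softmax over a mini-batch.

Mini-batch targets also appear in Xu et al. (2023), Bertrand et al. (2025) and Yang et al. (2026). Other methods retrieve neighbours of each noisy input (Niedoba et al., 2024; Shang et al., 2026). Their guarantees are asymptotic in the batch size, or depend on how much posterior mass the retrieved points carry. We know of no earlier method that provably removes most of the variance, on arbitrary data, at sub-polynomial cost per target.

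Our first contribution is to *identify what a budget of $B$ points can achieve*. The plug-in velocity removes the fraction $\log B/\log N$ of the variance, so halving it takes $\sqrt N$ points. We construct a target that halves the error with $\mathrm{polylog}(N)$ points, and we prove a lower bound that nearly matches its whole trade-off.

Our second contribution is to *remove the bias*. Variance averages out during training, whereas bias changes the flow that is learned. With $N^{o(1)}$ points we make the bias tend to zero in absolute terms, while the relative variance still tends to zero.

Our third contribution is to *build the required data structure in almost-linear time*. An epoch of $N$ targets with fresh, independent noise then costs $dN^{1+o(1)}$, preprocessing included. Direct evaluation of the plug-in velocity needs $dN^{2-o(1)}$ for a vanishing relative error.

## 2 Expressing Velocity Supervision through Posterior Means

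### 2.1 Velocity targets

**Flow paths.** The training points $y_1,\dots,y_N\in\mathbb R^d$ have pairwise distances in $[N^{-C_0},N^{C_0}]$ for a fixed $C_0$. This is our only assumption on the data. Let $I$ be uniform on $[N]$, let $Y=y_I$, and let $\varepsilon\sim\mathcal N(0,\mathrm{Id})$ be independent of $I$. We call $I$ the *source*. The state $x_t=\alpha_tY+\sigma_t\varepsilon$ is equivalent to
$$X_\gamma=\sqrt\gamma\,Y+\varepsilon,\qquad \gamma=\alpha_t^2/\sigma_t^2 .$$
When $I=i$, the posterior over the training set is
$$\pi^i_{\gamma,\varepsilon}(j)\propto\exp\Big(\sqrt\gamma\langle\varepsilon,y_j-y_i\rangle-\tfrac\gamma2\|y_j-y_i\|^2\Big).\tag{1}$$
A sample from this posterior is a *replica*.

**Ideal velocity.** Write $m_\gamma=\mathbb E[Y\mid X_\gamma]$ and $\mathrm{mmse}(\gamma)=\mathbb E\|Y-m_\gamma\|^2$. The ideal velocity is
$$v_t^*(x_t)=\frac{\dot\sigma_t}{\sigma_t}x_t+\Big(\dot\alpha_t-\frac{\alpha_t\dot\sigma_t}{\sigma_t}\Big)m_\gamma .$$
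Replacing $m_\gamma$ by a vector $T$ gives a velocity target $\hat v_t$, and we also call $T$ a target. It may depend on $(I,\gamma,\varepsilon)$, on fresh randomness, and on a random data structure $\mathcal D$ built independently of $(I,\varepsilon)$.

**Error and bias.** Define
$$\mathcal E(T)=\frac12\int_0^\infty\mathbb E\|T-m_\gamma\|^2d\gamma,\qquad
\mathcal B(T)=\frac12\int_0^\infty\mathbb E\big\|\mathbb E[T\mid X_\gamma,\mathcal D]-m_\gamma\big\|^2d\gamma .$$
The difference $\mathcal E-\mathcal B$ is the integrated variance. We condition the bias on $\mathcal D$ because $\mathcal D$ stays fixed during training. The weighting is that of the diffusion likelihood bound (Kingma et al., 2021) and does not depend on the flow path. For the linear path,
$$\mathcal E=\int_0^1\frac{1-t}{t}\,\mathbb E\|\hat v_t-v_t^*\|^2dt .$$

**Conventions.** Running times count real-arithmetic operations, elementary functions and draws from standard distributions. Asymptotic statements are for $N\to\infty$, uniformly in $d$ and in the data. We write $\|V\|_p=(\mathbb E\|V\|^p)^{1/p}$.

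### 2.2 Examples: conditional and plug-in velocities

The conditional velocity is $T=Y$. For the plug-in velocity, draw a batch $S$ of $B$ indices with $\Pr(j\in S)=B/N$ for all $j$, independently of time and noise. The source is uniform in $S$, and $T=\mathbb E[Y\mid X_\gamma,S]$. This covers both uniform and class-consistent batching. For class-conditional velocities, all our results apply within each class.

**Table 1.** Cost and accuracy of velocity targets.

| Target | Points per target | Error $\mathcal E$ | Bias $\mathcal B$ |
|---|---|---|---|
| Conditional | $1$ | $\log N$ | $0$ |
| Plug-in | $B$ | $\log N-\log B$ | $0$ |
| Ideal | $N$ | $0$ | $0$ |
| Theorem 4.1 | $(\log N/K)^{O(K)}$ | $\le(\log N)/K$ | $\le\mathcal E$ |
| Theorem 4.2 | $N^{o(1)}$ | $O((\log N)^{1/2+\kappa})$ | $\le e^{-(\log N)^{\kappa/3}}$ |

## 3 Elucidating the Cost of Velocity Targets

***Q.1: How much variance does a mini-batch remove?***

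At a fixed time, the plug-in variance eventually decays like $1/B$ (Yang et al., 2026). Summed over all times, it decays far more slowly.

> **Proposition 3.1 (Plug-in velocity).**
> (i) For every data set and batching rule, the plug-in velocity has $\mathcal B=0$ and $\mathcal E=\log N-\log B$.
> (ii) Let the data be $\{\pm1\}^k$. Let $T$ be the mean of (1) restricted to a list of $N^{o(1)}$ points that contains the source. The list may depend on $(I,\gamma)$ but not on $\varepsilon$. Then $\mathcal E\ge(1-o(1))\log N$.

Unbiasedness is known (Bertrand et al., 2025; Yang et al., 2026). The value of $\mathcal E$ follows directly from the I-MMSE identity (Appendix B.1) and serves as our baseline. Part (ii) shows that a softmax over precomputed neighbours can fail in the same way.

***Q.2: What could any method do with $B$ stored points?***

> **Theorem 3.2 (Lower bound).** Let $B\ge31$, $L\ge1$ and $N=(2B+2)^L$. There is a data set of size $N$ with the following property. If $T$ lies in an affine subspace of dimension at most $B$ that is independent of $\varepsilon$ given $(I,\gamma)$, then
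> $$\mathcal E(T)\ge\frac{\log N}{16\log(2B+2)} .$$

The proof is in Appendix B.2. The bound is a ratio of logarithms, while the plug-in error is a difference. Section 4 shows that the ratio is nearly attainable.

***Q.3: Do fast kernel methods already close this gap?***

Evaluating $m_\gamma$ is an instance of softmax attention. The almost-linear algorithm of Alman & Song (2023) requires $d=O(\log N)$ and small entries. For larger entries they prove conditional quadratic hardness, for worst-case queries and high accuracy. Hashing-based kernel sums cost a power of the inverse density (Charikar et al., 2020), and the algorithm of Indyk et al. (2025) assumes sparsity. We use two other features of training: the source is known, and the query is a Gaussian perturbation of it at the bandwidth of the kernel.

## 4 Improvements to the Target

**Extrapolation instead of a softmax.** Fix the source. As a function of $\varepsilon$, the ideal target is close to a polynomial of degree $K$, on average over noise levels. Low-degree approximation of mixture scores was used for learning by Gatmiry et al. (2024), with polylogarithmic degree. Here constant degree suffices for constant relative error, and we evaluate the approximation without forming its $d^K$ coefficients.

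For each source, and each level in a grid of noise levels, we store *pools*. A pool consists of an old noise vector $\xi$ and replicas drawn at that noise. The posterior at fresh noise $\varepsilon$ can be almost singular to the posterior at $\xi$. For small $\eta$, however, the posterior at $\eta\varepsilon+\sqrt{1-\eta^2}\,\xi$ can be reached by rejection sampling. We then apply Richardson extrapolation from small $\eta$ to $\eta=1$.

**Algorithm 1. Extrapolated target** for $(i,\gamma,\varepsilon)$. Appendix B.4 gives the details.

1. Set $\eta_l=l/(160\log N)$ for $l=0,\dots,K$.
2. For each $l$ and each pool assigned to $l$, thin the pool to obtain a replica $J$ at noise $\eta_l\varepsilon+\sqrt{1-\eta_l^2}\,\xi$.
3. Let $T_l$ be the average of the resulting points $y_J$.
4. Return the value at $\eta=1$ of the polynomial interpolating the pairs $(\eta_l,T_l)$.

> **Theorem 4.1 (A $K$-fold error reduction).** Let $K$ be an integer with $1\le K=o(\log N)$, and let $N$ be large. For every data set, preprocessing in expected time $dN^{1+o(1)}$ gives a target with
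> $$\mathcal E(T)\le\frac{\log N}{K}.$$
> The target is an affine combination of $B=(\log N/K)^{O(K)}$ training points chosen independently of $\varepsilon$. It is computed in time $O(dB)$.

For $(\log N)^C\le B\le N$, with $C$ a large constant, taking $K\asymp\log B/\log\log N$ matches Theorem 3.2 up to $O(\log\log N)$. The plug-in velocity needs $N^{1-1/K}$ points for the same error.

**Removing the bias.** Truncating the degree creates bias. To avoid it, we first replace $m_\gamma$ by an exactly unbiased target whose high-degree part is exponentially small. We split a slightly noisier posterior into sub-Gaussian cells and exchange antisymmetric corrections between the points of each cell. The splitting follows the cap carving of Andoni & Razenshteyn (2015) and is related to the entropy-efficient decompositions of Eldan (2020).

> **Theorem 4.2 (Vanishing bias and vanishing relative variance).** Fix $\kappa\in(0,\frac12)$, and let $N$ be large. For every data set, preprocessing in expected time $dN^{1+o(1)}$ gives a target, computed in time $dN^{o(1)}$, with
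> $$\mathcal E(T)=O\big((\log N)^{1/2+\kappa}\big),\qquad \mathcal B(T)\le\exp\big(-(\log N)^{\kappa/3}\big).$$

The two theorems are proved in Appendices B.4–B.6.

## 5 Scaling Up

**Building all pools together.** Filling the pools one at a time would take quadratic time. Pools of different sources need not be independent, so their old noise can come from a shared codebook.

> **Proposition 5.1 (Pools in almost-linear time).** Let $\gamma>0$, $P\ge1$ and $\tau\in(0,1)$, with $P/\tau=N^{o(1)}$. In expected time $dN^{1+o(1)}$ one can output, for every $i$, a tuple $(\xi,J_1,\dots,J_P)$ whose law is within total variation $\tau$ of the following: $\xi\sim\mathcal N(0,\mathrm{Id})$, and the $J_p$ are i.i.d. from $\pi^i_{\gamma,\xi}$.

The proof (Appendix B.3) combines product-code filters (Becker et al., 2016), the Poisson functional representation (Li & El Gamal, 2018), and softmax sampling by perturbed maximization, as in Mussmann & Ermon (2016).

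**Consequences for shortcut models.** Take the linear path and the model $X^\theta_{t,r}(x)=x+(r-t)u^\theta_{t,r}(x)$. Under the squared loss, the stop-gradient MeanFlow update is
$$g(\hat v)=(\nabla_\theta u^\theta)^\top\big[u^\theta-\hat v+(t-r)(\partial_tu^\theta+\nabla_xu^\theta\,\hat v)\big].$$
It differs from the update of distillation with the teacher $v^*$ by $-(\nabla_\theta u^\theta)^\top\nabla_xX^\theta_{t,r}(\hat v-v^*)$. When these Jacobians are bounded, $\mathcal E$ controls the weighted mean square of this difference and $\mathcal B$ controls its systematic part. The usual flow-map error bound (Boffi et al., 2024; Lin et al., 2025) also carries over.

> **Corollary 5.2.** Let $\bar v_t=\mathbb E[\hat v_t\mid x_t,\mathcal D]$ for the target of Theorem 4.2, and let $p_t$ be the law of $x_t$. Suppose $X^\theta_{t,0}(x)$ is $C^1$ in $(t,x)$ and $\ell$-Lipschitz in $x$. Then the law $p_0^\theta$ of $X^\theta_{1,0}(\varepsilon)$ satisfies
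> $$W_2(p_0,p_0^\theta)\le\int_0^1\big\|\partial_tX^\theta_{t,0}+\nabla_xX^\theta_{t,0}\,\bar v_t\big\|_{L^2(p_t)}dt+\ell\,e(\mathcal D),$$
> where $e(\mathcal D)$ does not depend on $\theta$ and $\mathbb E\,e(\mathcal D)^2=O(\log N)\,e^{-(\log N)^{\kappa/3}}$.

## 6 Conclusion

Nearly ideal velocity supervision requires neither a pretrained teacher nor a pass over the data for each target. A mini-batch softmax subtracts $\log B$ from the integrated error. With the same number of suitably stored points, extrapolation divides the error by almost $\log B$, which is close to optimal. At sub-polynomial cost, the bias can be made to vanish as well.

# Appendix

## A Background

### A.1 The Gaussian channel

For every finitely supported $Y$ (Guo et al., 2005; Payaró & Palomar, 2009),
$$\mathrm{MI}(Y;X_\gamma)=\frac12\int_0^\gamma\mathrm{mmse}(s)\,ds,\qquad -\mathrm{mmse}'(\gamma)=\mathbb E\|\mathrm{Cov}(Y\mid X_\gamma)\|_F^2,\tag{2}$$
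where $\mathrm{MI}$ denotes mutual information. For $N$ equally likely points, this gives $\frac12\int_0^\infty\mathrm{mmse}=\log N$. Two observations with independent noise at levels $\gamma_1,\gamma_2$ are equivalent to one at level $\gamma_1+\gamma_2$.

Throughout the proofs, $R=160\log N$.

**Lemma A.1.** Fix $i$, let $\varepsilon$ be standard Gaussian, and let $J\sim\pi^i_{\gamma,\varepsilon}$. Then $\Pr(J=j)\le e^{-\gamma\|y_j-y_i\|^2/8}$. Consequently $V=\gamma\|y_J-y_i\|^2$ satisfies
$$\mathbb Ee^{V/8}\le N,\qquad\Pr(V>R/2)\le N^{-9},\qquad\mathbb EV^2=O(R^2).$$

*Proof.* The unnormalized weight of $i$ in (1) is $1$. If that of $j$ is $w$, then $\pi(j)\le\min(1,w)\le\sqrt w$, and $\mathbb E\sqrt w=e^{-\gamma\|y_j-y_i\|^2/8}$. Sum over $j$ and apply Markov's inequality. ∎

Let $\mathcal W=[N^{-2C_0-1},N^{2C_0+1}]$. We have $\mathrm{mmse}\le N^{2C_0}$, and Lemma A.1 gives $\mathrm{mmse}(\gamma)\le N^{2C_0+1}\exp(-\gamma N^{-2C_0}/8)$. Outside $\mathcal W$ our algorithms output $T=Y$. This contributes no bias and, for large $N$, at most $1/N$ to $\mathcal E$. Note that $\int_{\mathcal W}d\gamma/\gamma=O(\log N)$.

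### A.2 Hermite expansions

For a square-integrable function $F$ of a standard Gaussian vector, let $F^{=k}$ be its Hermite component of degree $k$, and let $F^{>K}=\sum_{k>K}F^{=k}$. The self-adjoint operator
$$U_\eta F(\varepsilon)=\mathbb E_\xi F\big(\eta\varepsilon+\sqrt{1-\eta^2}\,\xi\big),\qquad \xi\sim\mathcal N(0,\mathrm{Id}),$$
multiplies $F^{=k}$ by $\eta^k$. For smooth $F$, we have $\sum_kk\|F^{=k}\|_2^2=\mathbb E\|\nabla F\|_F^2$.

## B Proofs of Theorems and Propositions

### B.1 Plug-in velocity (Proposition 3.1)

(i) The tower property gives $\mathbb E[T\mid X_\gamma]=m_\gamma$ and $\mathbb E\|T-m_\gamma\|^2=\mathrm{mmse}(\gamma)-\mathbb E\|Y-T\|^2$. Applying (2) conditionally on $S$ gives $\frac12\int\mathbb E\|Y-T\|^2d\gamma=\log B$.

(ii) Lemma A.1, applied to a list of at most $B$ points, and Jensen's inequality give $\gamma\,\mathbb E\|T-Y\|^2\le8\log B$. Let $\mathrm{mmse}_1$ refer to one coordinate. By the triangle inequality,
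$$\frac{\mathcal E}{k}\ge\frac12\int_0^\infty\Big(\sqrt{\mathrm{mmse}_1(\gamma)}-\sqrt{\tfrac{8\log B}{k\gamma}}\Big)_+^2d\gamma .$$
When $\log B=o(k)$, the right side tends to $\log2$ by dominated convergence. ∎

### B.2 Lower bound (Theorem 3.2)

Let $q=2B+2\ge64$. Take as data all concatenations $(e_{s_1},\dots,e_{s_L})$ of standard basis vectors of $\mathbb R^q$. Given the source, the blocks of $m_\gamma$ are independent, and each is a posterior probability vector $\pi\in\mathbb R^q$.

Consider a block with source symbol $s$. The coordinates $\pi_j$ with $j\ne s$ are exchangeable. Hence $\{v:v_s=0,\ \sum_jv_j=0\}$, which has dimension $q-2$, lies in an eigenspace of the covariance of $\pi$ given $s$. It is also orthogonal to the mean of $\pi$. The eigenvalue $\lambda$ therefore satisfies
$$(q-2)\lambda=\mathbb E\sum_{j\ne s}\pi_j^2-\frac{\mathbb E(1-\pi_s)^2}{q-1}.$$
The $L$ blocks together give $L(q-2)$ such directions. Every affine subspace of dimension at most $B$ thus has mean squared distance at least $(L(q-2)-B)\lambda\ge L(q-2)\lambda/2$ from $m_\gamma$.

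Given the observation, $s$ has law $\pi$. So $\mathbb E\sum_{j\ne s}\pi_j^2=\mathbb E\sum_j\pi_j^2(1-\pi_j)$. The posterior covariance satisfies
$$\|\mathrm{diag}(\pi)-\pi\pi^\top\|_F^2=\sum_j\pi_j^2\Big[(1-\pi_j)^2+\sum_{k\ne j}\pi_k^2\Big]\le2\sum_j\pi_j^2(1-\pi_j).$$
By (2), the expectation of the left side integrates to $1-1/q$. Also $\mathbb E(1-\pi_s)^2\le\mathbb E\|e_s-\pi\|^2$, which integrates to $2\log q$. Thus
$$\int_0^\infty(q-2)\lambda\,d\gamma\ge\frac{1-1/q}{2}-\frac{2\log q}{q-1}\ge\frac14,$$
and $\mathcal E\ge L/16$. ∎

### B.3 Building the pools (Proposition 5.1)

Rescale the data so that $\gamma=1$. Choose an integer $c\to\infty$ so slowly that
$$L=c^5,\qquad Q=\lceil20LP/\tau\rceil$$
satisfy $L\log Q=o(\log N)$. Call two points *near* if their distance is at most $\sqrt R$.

**Step 1. A cover by small clusters.** This step uses standard tools (Datar et al., 2004; Har-Peled et al., 2013; Miller et al., 2013).

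Hash the data with $k_0=\lceil10\log_2N\rceil$ independent maps $y\mapsto\lfloor\langle g,y\rangle/(c\sqrt R)+U\rfloor$, where $g$ is standard Gaussian and $U$ is uniform on $[0,1]$. One map separates a near pair with probability at most $1/c$. It keeps together a pair at distance above $2c\sqrt R$ with probability at most $1/2$.

Repeat the hashing $\lceil10(1-1/c)^{-k_0}\log N\rceil=N^{o(1)}$ times, and join each bucket by a star. The resulting graph has $N^{1+o(1)}$ edges. With probability at least $1-N^{-7}$, every edge has length at most $2c\sqrt R$ and every near pair has graph distance at most $2$.

Give each vertex $v$ an independent exponential shift $\delta_v$ of mean $c/\log N$. Assign each vertex $i$ to the centre $v$ maximizing $\delta_v-\mathrm{dist}(v,i)$, using one shortest-path computation. Except with probability $N^{-9}$, all shifts are at most $10c$, and then so are all graph distances to assigned centres. By memorylessness, the best value at $i$ exceeds the second best by more than $4$ with probability at least $N^{-4/c}$. In that case the whole graph ball of radius $2$ around $i$ has the same centre.

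Repeat this partition $\lceil10N^{4/c}\log N\rceil$ times. For each $i$, choose as its *home* a part containing that ball; homes can be identified in linear time per partition. With probability at least $1-N^{-6}$:

- the clusters have total size $N^{1+o(1)}$;
- every cluster has squared radius at most $R'=400c^4R$;
- every $i$ has a home, which contains all points near $y_i$.

**Step 2. Drawing the noise.** Process each cluster with its centre as the origin. Let
$$\ell_j(z)=\exp\big(\langle z,y_j\rangle/\sqrt L-\|y_j\|^2/(2L)\big).$$
Let $\Phi_1,\dots,\Phi_L$ be independent Poisson processes of points $(z,s)\in\mathbb R^d\times(0,\infty)$, with intensity $\mathcal N(0,\mathrm{Id})\otimes\mathrm{Leb}$.

A source $i$ whose home is this cluster selects the point $(z_l,s_l)\in\Phi_l$ minimizing $s/\ell_i(z)$. By the mapping theorem, the points $(z,s/\ell_i(z))$ form a Poisson process with intensity $\mathcal N(y_i/\sqrt L,\mathrm{Id})\otimes\mathrm{Leb}$. Hence $z_l\sim\mathcal N(y_i/\sqrt L,\mathrm{Id})$, and $s_l/\ell_i(z_l)$ is an independent standard exponential.

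Set $x=L^{-1/2}\sum_lz_l$ and $\xi=x-y_i$. Then $\xi$ is standard Gaussian, and
$$W_j:=\prod_l\ell_j(z_l)=e^{\langle x,y_j\rangle-\|y_j\|^2/2}\propto\pi^i_{1,\xi}(j).$$
The algorithm generates only the points with $s\le Qe^{R'/L}=N^{o(1)}$. Since $\mathbb Es_l=e^{\|y_i\|^2/L}$, it misses one of the selections of $i$ with probability at most $L/Q$.

**Step 3. Drawing a replica.** Repeat this step independently $P$ times, keeping the same Poisson points. Let $E_1,\dots,E_N$ be independent standard exponentials; only those in the cluster are generated. Given $\xi$, the index $J=\arg\min_{j\in[N]}E_j/W_j$ has law $\pi^i_{1,\xi}$. To find it, put
$$\omega_j=\frac{Q}{\max\{E_j,1/(NQ)\}},\qquad\Lambda=Q\exp\sqrt{2R\log Q/L}.$$
Each $j$ in the cluster registers at every tuple of generated points $((z_l,s_l))_{l\le L}$ that satisfies
$$s_l\le\Lambda\,\omega_j^{1/L}\ell_j(z_l)\quad\text{for all }l.\tag{3}$$
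A dictionary keeps, for each tuple, the registered index with the least $E_j/\prod_l\ell_j(z_l)$. Each source reads the entry at its own tuple. Missing outputs are filled arbitrarily.

Since $\ell_j$ has Gaussian mean $1$, the expected number of registrations of $j$ is at most
$$\Lambda^L\,\mathbb E\omega_j\le Q^{L+1}e^{\sqrt{2RL\log Q}}\big(2+\log(NQ)\big)=N^{o(1)}.$$
This proves the time bound.

**Step 4. Correctness.** The source reads $J$ whenever $J$ registers at its tuple. By Lemma A.1, $y_J$ is near $y_i$, and so lies in the cluster, except with probability $N^{-9}$.

Except with probability $2/Q$, we have $E_i\le Q$ and $\min_jE_j\ge1/(NQ)$. Minimality of $J$ then gives $W_J/W_i\ge E_J/E_i\ge1/\omega_J$.

With $\bar z=L^{-1}\sum_lz_l$,
$$\log\frac{\ell_J(z_l)}{\ell_i(z_l)}=\frac1L\log\frac{W_J}{W_i}+\frac{\langle z_l-\bar z,\;y_J-y_i\rangle}{\sqrt L}.$$
The vectors $z_l-\bar z$ are independent of $x$ and of the $E_j$, hence of $J$. For a near $J$, the last term is therefore a centred Gaussian of variance at most $R/L$. It falls below $-\sqrt{2R\log Q/L}$ with probability at most $1/Q$. Finally, $s_l\le Q\,\ell_i(z_l)$ except with probability $1/Q$.

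Outside these events, (3) holds for $J$. The total failure probability for source $i$ is at most $P(5L/Q+N^{-9})+N^{-6}\le\tau$. ∎

### B.4 Evaluating replica rules by extrapolation

A *replica rule* consists of $h\in[0,\frac12]$, an integer $n$, and a possibly randomized function $\Psi(i,\gamma,z,J_1,\dots,J_n)\in\mathbb R^d$. Its *ideal experiment* at $(i,\gamma)$ draws independent standard Gaussians $\varepsilon',z$ and then i.i.d. replicas from $\pi^i_{(1-h)\gamma,\varepsilon'}$. Define
$$F(\varepsilon)=\mathbb E\big[\Psi\mid\sqrt{1-h}\,\varepsilon'+\sqrt h\,z=\varepsilon\big].$$

**Lemma B.1.** Suppose that $1\le K=o(\log N)$, $\beta\le1/R$ and $n/\beta=N^{o(1)}$, and that $\mathbb E\|\Psi\|^4=O(R^2)$ uniformly in $(i,\gamma)$. After preprocessing in expected time $dN^{1+o(1)}$, one can compute $\hat F$ from $(i,\gamma,\varepsilon)$ such that
$$\|\hat F-F(\varepsilon)\|_2\le\|F^{>K}\|_2+\beta\qquad\text{for all }i\text{ and }\gamma\in\mathcal W.$$
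A query uses $B=n(R/K)^{O(K)}\beta^{-O(1)}$ stored indices, chosen independently of $\varepsilon$. It makes at most $B$ evaluations of $\Psi$ and $O(dB)$ other operations.

*Proof.* **Step 1. Extrapolation is a contraction.** Let $\eta_l=l/R$ for $0\le l\le K$, and set
$$c_l=\prod_{k\ne l}\frac{1-\eta_k}{\eta_l-\eta_k},\qquad\Gamma:=\sum_l|c_l|\le\frac{(2R)^K}{K!}\le\Big(\frac{2eR}K\Big)^K.$$
The operator $\mathcal A=\sum_lc_lU_{\eta_l}$ multiplies degree $k$ by $\lambda_k$, the value at $1$ of the polynomial interpolating $\eta^k$ at the nodes. So $\lambda_k=1$ for $k\le K$.

All divided differences of $\eta^k$ on $[0,1]$ are nonnegative. Hence every term of Newton's interpolation formula at $1$, including the remainder, is nonnegative. It follows that $0\le\lambda_k\le1$ for all $k$. Thus $\mathcal A$ is a contraction and $\|\mathcal AF-F\|_2\le\|F^{>K}\|_2$.

Let $\Psi_H=\Psi\,\mathbf 1\{\|\Psi\|\le H\}$, with conditional mean $F_H$. For a suitable $H=\Theta(R/\beta)$, we have $\|F-F_H\|_2\le\|\Psi\|_4^2/H\le\beta/4$. Therefore
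$$\|\mathcal AF_H-F\|_2\le\|F^{>K}\|_2+\beta/4.\tag{4}$$

**Step 2. Ideal calls.** Fix a node $\eta$, and put $\rho=\eta\sqrt{1-h}$ and $\gamma'=(1-h)\gamma$. From an independent standard Gaussian $\xi$, form $\varepsilon'=\rho\varepsilon+\sqrt{1-\rho^2}\,\xi$. Draw $z$ so that $(\varepsilon,\varepsilon',z)$ is jointly Gaussian, $z$ is standard and independent of $\varepsilon'$, and $\mathrm{Cov}(\varepsilon,z)=\eta\sqrt h\,\mathrm{Id}$. Draw replicas from $\pi^i_{\gamma',\varepsilon'}$ and evaluate $\Psi_H$.

The vector $\sqrt{1-h}\,\varepsilon'+\sqrt h\,z$ has correlation $\eta$ with $\varepsilon$, and $\sqrt h\,\varepsilon'-\sqrt{1-h}\,z$ is independent of both. So the call has mean $U_\eta F_H(\varepsilon)$ given $\varepsilon$.

At each node, average $M=\lceil(4\Gamma H/\beta)^2\rceil$ calls that are independent given $\varepsilon$. Combine the averages with the weights $c_l$. The result is within $\Gamma H/\sqrt M\le\beta/4$ of $\mathcal AF_H(\varepsilon)$ in $L^2$.

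**Step 3. Replicas from a pool.** Use the grid of levels $e^{k/R}$, $k\in\mathbb Z$. Choose $\gamma_0$ on it with $\gamma_0\le\gamma'\le e^{1/R}\gamma_0$. Suppose we have stored $\xi$ and $P$ i.i.d. samples from $\pi^i_{\gamma_0,\xi}$.

Write $\Delta_j=y_j-y_i$, and call $j$ near if $\gamma_0\|\Delta_j\|^2\le R$. The log-ratio of the desired to the stored unnormalized weight is
$$D_j=\big\langle\sqrt{\gamma'}\varepsilon'-\sqrt{\gamma_0}\,\xi,\ \Delta_j\big\rangle-\tfrac12(\gamma'-\gamma_0)\|\Delta_j\|^2.$$
The vector $\sqrt{\gamma'/\gamma_0}\,\varepsilon'-\xi$ is isotropic Gaussian with coordinate variance $O(K^2/R^2)$. For near $j$, the first term of $D_j$ thus has variance $O(K^2/R)$, and the second is $O(1)$.

A union bound, Lemma A.1 and Markov's inequality give a constant $C_1$ such that, except with probability $3N^{-5}$:

- $|D_j|\le C_1K$ for all near $j$;
- both posteriors give mass at most $N^{-4}$ to the indices that are not near.

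Scan the pool and accept each near entry $j$ with probability $\min\{1,e^{D_j-C_1K}\}$. Use the first $n$ accepted entries as replicas, and return $0$ if there are fewer. On the event above, the acceptance rate is at least $\frac12e^{-2C_1K}$. In an infinite pool, the accepted entries would be i.i.d. from $\pi^i_{\gamma',\varepsilon'}$ conditioned on being near. Applying Markov's inequality to the number of entries needed, we can couple the call to an ideal one, with the same $\varepsilon$, except with probability
$$2ne^{2C_1K}/P+(n+3)N^{-4}.$$

**Step 4. Parameters.** Set
$$\tau=\frac1{3(K+1)M}\Big(\frac\beta{8\Gamma H}\Big)^2,\qquad P=\big\lceil2ne^{2C_1K}/\tau\big\rceil.$$
The quantities $M$, $P$ and $1/\tau$ are all $N^{o(1)}$. At each of the $O(\log^2N)$ relevant grid levels, run Proposition 5.1 independently $(K+1)M$ times. Each call uses its own run.

Each real call can then be coupled to an ideal call except with probability $3\tau$. The real and ideal combined outputs are both bounded by $\Gamma H$. Their $L^2$ distance is therefore at most $2\Gamma H\sqrt{3\tau(K+1)M}=\beta/4$. Together with (4) and Step 2, this proves the error bound, with $B=(K+1)MP$. ∎

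### B.5 The $K$-fold reduction (Theorem 4.1)

Take $h=0$, $n=1$ and $\Psi=\sqrt\gamma\,(y_i-y_{J_1})$. Lemma A.1 gives the fourth-moment condition. Here $F=\sqrt\gamma\,(y_i-m_\gamma)$ and $\nabla F=-\gamma\,\mathrm{Cov}(Y\mid X_\gamma)$. By (2) and Appendix A.2, the average of $\|F^{>K}\|_2^2$ over sources is at most $\gamma^2|\mathrm{mmse}'(\gamma)|/(K+1)$.

On $\mathcal W$, output $T=Y-\hat F/\sqrt\gamma$, with $\beta=(\log N)^{-2}$. Lemma B.1 gives
$$\sqrt\gamma\,\|T-m_\gamma\|_2\le\gamma\sqrt{\frac{|\mathrm{mmse}'(\gamma)|}{K+1}}+\beta.\tag{5}$$
Integration by parts gives $\frac12\int_0^\infty\gamma|\mathrm{mmse}'|\,d\gamma=\log N$. By Minkowski's inequality in $L^2(d\gamma/2\gamma)$,
$$\sqrt{\mathcal E}\le\sqrt{\frac{\log N}{K+1}}+O\big(\beta\sqrt{\log N}\big)+N^{-1/2}\le\sqrt{\frac{\log N}K}.$$
The last step uses $K^{-1/2}-(K+1)^{-1/2}\ge\frac12(\log N)^{-3/2}$. Since $(\log N/K)^K\ge\log N$, the factor $\beta^{-O(1)}$ is absorbed into $B=(\log N/K)^{O(K)}$. ∎

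### B.6 Vanishing bias (Theorem 4.2)

In this subsection $\theta$ is a scalar parameter.

**Lemma B.2 (Sub-Gaussian cells).** Given $w_1,\dots,w_n\in\mathbb R^d$ and $\theta>0$, one can deterministically partition $[n]$ in time $d\,\mathrm{poly}(n)$ so that the following hold, where $u_A$ is the mean of the points in $A$.

(a) If $A$ is the cell of a uniform index, then its entropy is at most $\theta\,\mathbb E\|u_A-u_{[n]}\|^2$.

(b) For every cell $A$, every $j\in A$ and every $r>0$, at most a fraction $2e^{1-\theta r^2}$ of the $k\in A$ satisfy $|\langle w_k-u_A,w_j-u_A\rangle|>r\|w_j-u_A\|$.

*Proof.* Start with one cell. Suppose that for some cell $A$, some unit vector $v$ parallel to $\pm(w_j-u_A)$ with $j\in A$, and some $r>0$, the set $\{k\in A:\langle w_k-u_A,v\rangle\ge r\}$ has relative size $p\ge e^{1-\theta r^2}$. Split this set off. It is a proper subset because the projections have mean zero.

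Relative to the mass of $A$, the entropy increases by at most $p\log(e/p)\le\theta pr^2$. The between-cell variance increases by at least $pr^2$. So (a) is preserved. There are fewer than $n$ splits, and only attained projections need to be tested as values of $r$. At termination, (b) holds. ∎

**The rule.** Set
$$\theta=(\log N)^{\kappa-1/2},\qquad h=\theta/\sqrt R,\qquad n=\lceil N^{64\theta}\theta^{-4}\rceil.$$
Fix $\gamma$ and multiply the data by $\sqrt\gamma$. The observation becomes $X=Y+\varepsilon$, with posterior mean $m$. The MMSE function becomes $\mu(s)=\gamma\,\mathrm{mmse}(\gamma s)$.

Insert the source at a uniform position among $n-1$ replicas, giving a list $w=(w_1,\dots,w_n)$ of data points. Apply Lemma B.2. Let $A$ be the cell of the source's position, and put $u=u_A$ and $a=Y-u$. Let $b,b'$ be independent uniform elements of $(w_j-u)_{j\in A}$. If the cell has diameter above $2\sqrt R$, set $\Psi=0$. Otherwise set
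$$\Psi=\mathbb E_b[(a-b)e_b],\qquad e_b=\exp\Big(\sqrt h\langle z,b\rangle+h\langle a,b\rangle-\tfrac h2\|b\|^2\Big).$$
This average takes $O(dn)$ operations.

**Step 1. Exact unbiasedness.** Run the ideal experiment with a uniform source. Put
$$X'=\sqrt{1-h}\,Y+\varepsilon',\qquad O=\sqrt h\,Y+z,$$
so that $X=\sqrt{1-h}\,X'+\sqrt h\,O$.

Given $X'$, the list is i.i.d. from the posterior, and the source's position is uniform and independent of the list. Given $(X',w,A)$, the vector $a$ is thus uniform on the centred cell, and $u=\mathbb E[Y\mid X',w,A]$.

We can write $e_b=\exp(\sqrt h\langle O-\sqrt h\,u,b\rangle-\frac h2\|b\|^2)$. Conditioning also on $O$ gives $a$ a weight proportional to $e_a$. By antisymmetry, $\sum_{a,b}(a-b)e_ae_b=0$. Hence $\mathbb E[\Psi\mid X',w,A,O]=0$. Since $F=\mathbb E[\Psi\mid I,\varepsilon]$, the target $\bar T=Y-F$ satisfies
$$\mathbb E[\bar T\mid X]=m.\tag{6}$$

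**Step 2. Moments within a cell.** Consider a cell of diameter at most $2\sqrt R$. By Lemma B.2(b), for each fixed $a$ the variable $h\langle a,b\rangle$ is centred and sub-Gaussian at scale $h\|a\|/\sqrt\theta\le2\sqrt\theta$. So for fixed $p$ and $\lambda$,
$$\big(\mathbb E_b|h\langle a,b\rangle|^p\big)^{1/p}=O\big(h\|a\|/\sqrt\theta\big),\qquad\mathbb E_be^{\lambda|h\langle a,b\rangle|}=O(1).\tag{7}$$
By Hölder's inequality, sums of a bounded number of such inner products also have bounded exponential moments.

Put $Z=\mathbb E_be_b$ and $S_\lambda=h\langle a,b\rangle+h\langle a,b'\rangle+\lambda h\langle b,b'\rangle$. Gaussian integration gives $\mathbb E_ze_b=e^{h\langle a,b\rangle}$ and $\mathbb E_ze_be_{b'}=e^{S_1}$. Likewise, with four independent copies of $b$,
$$\mathbb E_zZ^4=\mathbb E\exp\Big(h\sum_k\langle a,b_k\rangle+h\sum_{k<l}\langle b_k,b_l\rangle\Big)=O(1).$$
As $\|\Psi\|\le2\sqrt R\,Z$, we obtain $\mathbb E\|\Psi\|^4=O(R^2)$ for every source.

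Next, $a-\Psi=a(1-Z)+\mathbb E_b[be_b]$. For each $a$, Jensen's inequality and $\mathbb E_{b,b'}S_1=0$ give
$$\mathbb E_z(1-Z)^2\le\mathbb E_{b,b'}\big(e^{S_1}-1-S_1\big)=O(\theta).$$
Now let $a$ be uniform on the cell too, and put $V=\mathbb E\|a\|^2$. Since $\mathbb E\langle b,b'\rangle=0$,
$$\mathbb E\big\|\mathbb E_b[be_b]\big\|^2=\mathbb E\big[\langle b,b'\rangle(e^{S_1}-1)\big]\le\|\langle b,b'\rangle\|_2\,\big\|S_1e^{|S_1|}\big\|_2 .$$
The first factor is $O(\sqrt{V/\theta})$. By symmetry in $a,b,b'$, the square of the second is at most $9\,\mathbb E[h^2\langle a,b\rangle^2e^{2|S_1|}]$. Conditioning on $a$ and using Cauchy–Schwarz with (7) bounds this by $O(h^2V/\theta)$. The product is therefore $O(hV/\theta)=O(\theta V)$, because $h/\theta=R^{-1/2}\le\theta$.

It remains to treat cells of large diameter, which occur with probability at most $nN^{-9}$ by Lemma A.1. With $m'=\mathbb E[Y\mid X']$, Jensen's inequality and the same lemma give $\|a\|_4\le2\|Y-m'\|_4=O(\sqrt R)$. These cells thus contribute $O(1/N)$. Since $\mathbb E\|Y-u\|^2\le\mu(1-h)$,
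$$\mathbb E\|a-\Psi\|^2=O\big(\theta\,\mu(1-h)+1/N\big).\tag{8}$$

**Step 3. Cell means are close to the posterior mean.** Put
$$\Delta^2=\mathbb E\|u-m'\|^2,\qquad G=\mu(1-h)-\mu(1+4\theta).$$
For the analysis only, introduce $O'=\sqrt s\,Y+z'$, with $s=4\theta$ and independent standard Gaussian $z'$.

Apply (2) conditionally on $X'$, then conditionally on $(X',w,A)$, and subtract. Along the additional observation, the first MMSE is at least $\mu(1-h+s)$. The second is at most $\mathbb E\|Y-u\|^2=\mu(1-h)-\Delta^2$. Since $O'$ is independent of $(w,A)$ given $(X',Y)$,
$$\mathrm{MI}(w,A;O'\mid X')\ge2\theta(\Delta^2-G).\tag{9}$$
Lemma B.2(a) bounds the entropy of $A$ given $w$ by $\theta\,\mathbb E\|u-u_{[n]}\|^2\le\theta\Delta^2$. So the left side of (9) is at most $\mathrm{MI}(w;O'\mid X')+\theta\Delta^2$.

Let $\varphi$ be the standard Gaussian density and $q$ the density of $O'$ given $X'$. Put $r(y)=\varphi(O'-\sqrt s\,y)/q(O')$. Given $(X',Y,O')$, this ratio has mean $1$ at each replica. Jensen's inequality and $\log(1+x)\le\sqrt x$ give
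$$\mathrm{MI}(w;O'\mid X')=\mathbb E\log\frac1n\sum_kr(w_k)\le\mathbb E\log\Big(1+\frac{r(Y)}n\Big)\le\frac{\mathbb E\sqrt{r(Y)}}{\sqrt n}.$$
We have $\mathbb E\,r(m')=1$ and $\mathbb E[r(Y)/r(m')]=\mathbb Ee^{s\|Y-m'\|^2}$. For a replica $Y'$, Lemma A.1 gives $\mathbb Ee^{\|Y-Y'\|^2/16}\le N$. Since $16s\le1$, two applications of Jensen's inequality give $\mathbb Ee^{s\|Y-m'\|^2}\le N^{16s}$. By Cauchy–Schwarz,
$$\mathrm{MI}(w;O'\mid X')\le\sqrt{N^{64\theta}/n}\le\theta^2.$$
Substituting into (9) yields $\Delta^2\le2G+\theta$.

Also $\mathbb E\|m'-m\|^2=\mu(1-h)-\mu(1)\le G$, because $m=\mathbb E[Y\mid X',O]$. The vector $\bar T-m$ is a conditional expectation of $(a-\Psi)+(u-m')+(m'-m)$. With (8), this gives
$$\mathbb E\|\bar T-m\|^2=O\big(G+\theta\,\mu(1-h)+\theta\big).\tag{10}$$
To return to the original scale, integrate (10) against $d\gamma/2\gamma$ over $\mathcal W$. For each $r>0$, we have $\int_0^\infty\mu(r)\,d\gamma/2\gamma=(\log N)/r$. Therefore
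$$\mathcal E(\bar T)=O\Big(\frac1{1-h}-\frac1{1+4\theta}+\theta\Big)\log N=O(\theta\log N).\tag{11}$$

**Step 4. The Hermite tail.** Fix the source, and let $U^z$ denote the operator $U$ acting on $z$ alone. The list and the cell are independent of $z$. Hence $\Psi=U^z_{1/\sqrt2}\tilde\Psi$, where $\tilde\Psi=0$ on cells of large diameter and otherwise
$$\tilde\Psi=\mathbb E_b\Big[(a-b)\exp\big(\sqrt{2h}\langle z,b\rangle+h\langle a,b\rangle-h\|b\|^2\big)\Big].$$
By (7), $\mathbb E_z\|\tilde\Psi\|^2=\mathbb E_{b,b'}[\langle a-b,a-b'\rangle e^{S_2}]=O(R)$.

Regard $f=F^{>K}$ as a function of $(\varepsilon',z)$ through $\varepsilon$. Resampling $z$ with correlation $\frac12$ resamples $\varepsilon$ with correlation $1-\frac h2$. So
$$\|U^z_{1/\sqrt2}f\|_2^2=\mathbb E\langle f,U^z_{1/2}f\rangle=\mathbb E\langle f,U_{1-h/2}f\rangle\le e^{-hK/2}\|f\|_2^2 .$$
Since $\|f\|_2^2=\mathbb E\langle\Psi,f\rangle=\mathbb E\langle\tilde\Psi,U^z_{1/\sqrt2}f\rangle$, Cauchy–Schwarz gives
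$$\|F^{>K}\|_2^2=O\big(Re^{-hK/2}\big).\tag{12}$$

**Step 5. Conclusion.** Apply Lemma B.1 with
$$K=\big\lceil(\log N)^{1-\kappa/2}\big\rceil,\qquad\beta=e^{-(\log N)^{\kappa/2}}.$$
In the original scale, output $T=Y-\hat F/\sqrt\gamma$ on $\mathcal W$. Both $n$ and $B$ are $N^{o(1)}$, which gives the time bounds. Since $hK\ge(\log N)^{\kappa/2}/13$, equation (12) gives, for large $N$,
$$\frac12\int_{\mathcal W}\mathbb E\|T-\bar T\|^2d\gamma=O(\log N)\big(Re^{-hK/2}+\beta^2\big)\le e^{-(\log N)^{\kappa/3}}.$$
The target $\bar T$ does not depend on $\mathcal D$. By (6) and Jensen's inequality, the left side therefore bounds $\mathcal B(T)$. With (11), it also gives $\mathcal E(T)=O((\log N)^{1/2+\kappa})$. ∎

### B.7 Error bound for shortcut models (Corollary 5.2)

Let $\tilde x_t$ solve the ODE with velocity $v^*$, starting from $\tilde x_1\sim p_1$. It has law $p_t$. Its expected length $\int_0^1\mathbb E\|v_t^*\|dt$ is finite, so it has a limit $\tilde x_0\sim p_0$. Since $X^\theta_{0,0}$ is the identity,
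$$X^\theta_{1,0}(\tilde x_1)-\tilde x_0=\int_0^1\big(\partial_tX^\theta_{t,0}+\nabla_xX^\theta_{t,0}\,v_t^*\big)(\tilde x_t)\,dt .$$
Minkowski's inequality gives the claim with $e(\mathcal D)=\int_0^1\|\bar v_t-v_t^*\|_{L^2(p_t)}dt$. This integrand vanishes unless $\gamma\in\mathcal W$. Over those times, $\int\frac t{1-t}dt=O(\log N)$. Cauchy–Schwarz gives $\mathbb E\,e(\mathcal D)^2=O(\mathcal B\log N)$. ∎

## C Limitations and Future Work

- **Constants.** The results are asymptotic, the constants are large, and we report no experiments. We do not claim a speed-up at present data set sizes.
- **The empirical teacher.** We approximate the marginal velocity of the training set, which is the mean of the usual target. The results do not address generalization to the population.
- **Training inputs.** The method needs the source index, so it does not evaluate the ideal velocity at arbitrary points.
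- **Other weightings.** Bounds (5) and (10) hold at each noise level and can be integrated against other time samplers. Residual-dependent loss weights make the update nonlinear in the target and are not covered by Section 5.
- **The remaining gap.** Theorems 3.2 and 4.1 differ by a factor $O(\log\log N)$. Whether polylogarithmically many points can also give vanishing bias remains open.
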